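# Can Bayesian model averaging be nearly minimax? The price of prior probability on a small model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Yang (2005) showed that Bayesian averaging of two nested linear models loses the minimax rate, and suspected that giving positive prior probability to any smaller model has this effect. We determine how much of this survives when the smaller model may be an arbitrary set. The setting is normal linear regression with $d$ orthonormal regressors, unit error variance and a prior that does not depend on the sample size $n$; the minimax risk is $d/n$.

For large $d$ we construct a fractal submodel lying on a Lipschitz curve, and a prior giving it nearly all the probability, such that the posterior mean has maximum risk at most $(d+e^{-d/600})/n$ for every $n$. The posterior identifies the true model at every parameter outside the submodel and at prior-almost every parameter in it. The exponential order in $d$ cannot be improved.

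For fixed $d$ and small $\varepsilon$, the largest Hausdorff codimension of a submodel compatible with maximum risk $(d+\varepsilon)/n$ has exact order $\varepsilon^2$ for $d\le3$, $\varepsilon^2\log(1/\varepsilon)$ for $d=4$ and $\varepsilon^{d/(d-2)}$ for $d\ge5$. Some submodel of Lebesgue measure zero can be included with maximum risk $[d+O\{(\log n)^{-\beta}\}]/n$ if and only if $\beta\le\max(1/2,1-2/d)$.

*Some key words:* Consistency; Hausdorff dimension; Minimaxity; Model averaging; Singular prior; Stein effect.

## 1. INTRODUCTION

### 1·1. *Motivation*

Theorem 3 of Yang (2005) concerns the choice between a constant and a straight-line regression. Under mild conditions on the posterior, Bayesian model averaging with a fixed prior has maximum risk of larger order than $1/n$. In the ensuing discussion, Yang conjectures that this is general: once a smaller model receives positive prior probability, the ratio of the maximum risk to the minimax risk should diverge.

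Is smallness of the submodel really the cause? If not, does smallness have any unavoidable cost? We show that the conjecture, read as a statement about arbitrary submodels of lower dimension, is false even in normal regression. A weaker obstruction does hold for all submodels, and we find its order in three regimes. Each theorem consists of a lower bound for all fixed priors and a matching construction.

### 1·2. *Formulation of the problem*

Let
$$Y_i=x_i'\theta+Z_i\quad(i=1,\ldots,n),$$
where $\theta\in\mathbb R^d$, the $Z_i$ are independent $N(0,1)$ variables and, for each $n\ge d$, the design satisfies $n^{-1}\sum x_ix_i'=I$. The average squared error at the design points is then $|\hat\theta-\theta|^2$. The least squares estimator $X\sim N(\theta,I/n)$ is sufficient and minimax, with risk $d/n$.

Priors are proper and do not depend on $n$. Let $R(\theta;\Pi;n)$ be the risk of the posterior mean under the prior $\Pi$.

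DEFINITION 1. *The excess of $\Pi$ is $\mathcal E_n(\Pi)=n\sup_{\theta\in\mathbb R^d}R(\theta;\Pi;n)-d$.*

The excess is nonnegative and measures the loss in units of one additional parameter. Minimax-rate optimality means that it is bounded.

DEFINITION 2. *An averaging prior with submodel $S$ and weight $w\in(0,1)$ has the form $w\Pi_0+(1-w)\Pi_1$, where $S$ is a compact set of Lebesgue measure zero, $\Pi_0(S)=1$ and $\Pi_1$ has a positive density on $\mathbb R^d$.*

Its posterior mean is the Bayesian average of Model 0, $\theta\in S$, and Model 1, $\theta\in\mathbb R^d$.

### 1·3. *Earlier work*

Leeb & Pötscher (2008) proved unbounded scaled maximum risk for sparse estimators. Van Erven et al. (2012) combined consistency with optimal cumulative risk by switching between models. Van der Pas & Grünwald (2018) showed that, for two nested exponential families, switching is within a factor $\log\log n$ of the minimax rate. These papers do not ask how the cost depends on the geometry of the submodel.

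Our tools come from two other sources. The first is the theory of minimax Bayes estimation. Brown (1971) related bounded risk to bounded shrinkage. Stein (1981) gave the risk identity and the superharmonicity conditions used below, and Fourdrinier et al. (1998) applied them to normal scale mixtures. Shrinkage towards several targets is due to George (1986); see Bhagwat et al. (2026) for proper priors. The link between risk and the heat equation appears in George et al. (2006).

The second is the theory of singular measures. Carleson (1967) showed that a measure on the line is absolutely continuous if adjacent intervals of length $r$ have mass ratio $1+O\{\eta(r)\}$ with $\int_0\eta^2(r)\,dr/r<\infty$. Fefferman et al. (1991) characterised $A_\infty$ weights by the logarithmic gradient of their heat extensions; see also Bortz et al. (2021). Our cascades descend from those of Kahane (1969) and Garnett et al. (2010). The latter authors proved that a doubling measure can give positive mass to a rectifiable curve, which suggested Theorem 1. Their measure is a product over coordinates, and the excess of a product prior is additive, so a different construction is needed to make the excess vanish with $d$.

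A bound on the maximum risk is a one-sided condition, whereas Carleson's hypothesis is two-sided. This is why his exponent 2 is not the answer here when $d\ge5$.

### 1·4. *A consistency property of averaging priors*

Let $W_0$ be the posterior probability of Model 0.

PROPOSITION 1. *For any averaging prior, $W_0\to0$ in probability at every $\theta\notin S$, and $W_0\to1$ in probability at $\Pi_0$-almost every $\theta$. If $\mathcal E_n(\Pi)\le\frac12$ for all large $n$, then there is a $\theta\in S$ at which $W_0$ does not tend to 1 in probability.*

The first assertion is standard, and the second follows from Yang's argument by local alternatives. Thus all the priors constructed below identify the true model outside a set of prior probability zero, and the exceptional set cannot be removed.

## 2. CAN A ONE-PARAMETER MODEL BE INCLUDED ALMOST FREE OF CHARGE?

THEOREM 1. (i) *For every $d$, if $\Pi$ gives positive probability to a Borel set of Hausdorff dimension at most $d-1$, then*
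$$\limsup_{n\to\infty}\mathcal E_n(\Pi)\ge e^{-100d}.$$

(ii) *There is a $d_0$ such that, for every $d\ge d_0$ and $w<1$, some averaging prior of weight at least $w$ satisfies*
$$\mathcal E_n(\Pi)\le e^{-d/600}\quad\text{for all }n.$$
*Its submodel has upper box dimension at most $e^{-d/600}$ and lies on a Lipschitz curve.*

*Remark* 1. The submodel is a fractal subset of the curve, so there is no conflict with Yang's theorems on linear submodels. The example marks the limits of those theorems and is not proposed for data analysis. We have not optimised $d_0$ or the constants 100 and 600.

The posterior in part (ii) thus learns whether one parameter suffices in place of $d$, in the sense of Proposition 1. Its worst-case loss against least squares is an exponentially small fraction of one parameter.

## 3. THE PRICE OF CODIMENSION CHANGES ITS FORM IN DIMENSION FOUR

For $0<\varepsilon\le1$, define
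$$\psi_d(\varepsilon)=\begin{cases}\varepsilon^2&(d\le3),\\ \varepsilon^2\log(e/\varepsilon)&(d=4),\\ \varepsilon^{d/(d-2)}&(d\ge5).\end{cases}$$

THEOREM 2. *For every $d$ there are positive constants $c_d$ and $C_d$ such that the following hold for $0<\varepsilon\le\frac12$.*

(i) *If $\mathcal E_n(\Pi)\le\varepsilon$ for all large $n$, then every Borel set of positive prior probability has Hausdorff dimension at least $d-C_d\psi_d(\varepsilon)$.*

(ii) *For every $w<1$, some averaging prior of weight at least $w$ has $\mathcal E_n(\Pi)\le\varepsilon$ for all $n$ and a submodel of upper box dimension at most $d-c_d\psi_d(\varepsilon)$.*

*Remark* 2. Hausdorff dimension never exceeds upper box dimension, so the two parts match.

*Remark* 3. The transition comes from the Stein effect. For $d\ge3$, the superharmonic spike $\min(1,\varepsilon|x|^{2-d})$ has squared $L^2$ norm of order $\psi_d(\varepsilon)$ on the unit ball. Part (ii) inserts such spikes at all scales, and part (i) says that no prior does essentially better. For $d\le3$, smooth bumps are equally effective.

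## 4. BAYESIAN MODEL AVERAGING CAN BE ASYMPTOTICALLY MINIMAX, BUT ONLY SLOWLY

THEOREM 3. *Let $\varepsilon_n\in(0,\frac12]$, for $n\ge1$, be nonincreasing.*

(i) *If $\sum_n\psi_d(\varepsilon_n)/n<\infty$, then every prior with $\mathcal E_n(\Pi)\le\varepsilon_n$ for all large $n$ has a Lebesgue density.*

(ii) *If the series diverges and $n^{1/4}\varepsilon_n$ is nondecreasing, then, for every $w<1$, some averaging prior of weight at least $w$ has $\mathcal E_n(\Pi)\le\varepsilon_n$ for all $n$.*

Taking $\varepsilon_n$ proportional to $\{\log(n+e^4)\}^{-\beta}$, truncated at $\frac12$ in part (i), gives the following.

COROLLARY 1. *For $\beta>0$, an averaging prior with $\mathcal E_n(\Pi)=O\{(\log n)^{-\beta}\}$ exists if and only if $\beta\le\max(1/2,1-2/d)$.*

In particular, no averaging prior is exactly minimax at all large sample sizes, whatever its submodel. By Theorem 2, an averaging prior whose excess tends to zero must have a submodel of full Hausdorff dimension.

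## APPENDIX

### *Proofs*

*Preliminaries.* Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$. Write $\psi=\psi_d$; this function is increasing, $\psi(\varepsilon)\ge\varepsilon^2$ and $\psi(2\varepsilon)\le4\psi(\varepsilon)$.

Let $\phi_t$ be the $N(0,tI)$ density and let $P_t$ denote convolution with $\phi_t$. Put
$$m_t=P_t\Pi,\quad u_t=\log m_t,\quad g_t=t|\nabla u_t|^2,\quad v_t=P_tu_t.$$
The function $u_t+|x|^2/(2t)$ is convex, and $2\partial_tu_t=\Delta u_t+|\nabla u_t|^2$. If $X\sim N(\theta,tI)$, the posterior mean is $X+t\nabla u_t(X)$. By Stein's identity its risk is $t\{d+e_t(\theta)\}$, where
$$e_t=tP_t(2\Delta u_t+|\nabla u_t|^2)=tP_t\left(\frac{2\Delta m_t}{m_t}-\frac{|\nabla m_t|^2}{m_t^2}\right)=2t\,\partial_tv_t.\tag{A1}$$
Thus $\mathcal E_n=\sup e_{1/n}$.

LEMMA A1. *Suppose that $\mathcal E_n\le\varepsilon_n\le\frac12$ for all large $n$, with $\varepsilon_n$ nonincreasing. There is a $t_0>0$ such that, for $t\le t_0$ and each fixed $j\ge1$,*
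$$g_t\le16(d+1),\quad m_{t/2}(y)\le Ce^{C|x-y|/\surd t}m_t(x),\quad|\nabla^ju_t|\le C_jt^{-j/2}.\tag{A2}$$
*Moreover $e_t\le\varepsilon(t)\le1$, where $\varepsilon(t)=\varepsilon_{\lfloor1/t\rfloor}+Ct$ is nondecreasing.*

*Proof.* First let $t=1/n$ and rescale to $t=1$. Let $\delta(x)=x+\nabla u_1(x)$, suppose that $y=\nabla u_1(\theta)\ne0$, and take $z\sim N(d^{1/2}y/|y|,I)$. Convexity gives $\{\delta(\theta+z)-\theta\}'z\ge y'z$. Taking expectations and using the risk bound at $\theta+Ez$, we obtain
$$d^{1/2}|y|\le\{(d+1)^{1/2}+d^{1/2}\}(2d)^{1/2}.$$
Hence $g_{1/n}\le8(d+1)$. Convolution does not increase the Lipschitz constant of a logarithm, so the first bound holds for all small $t$.

The second bound follows from the first. Applying it to $\nabla^jm_t=\nabla^j\phi_{t/2}*m_{t/2}$ gives the third. Finally,
$$d+e_t(\theta)=E|Z+t^{1/2}\nabla u_t(\theta+t^{1/2}Z)|^2$$
with $Z\sim N(0,I)$, so (A2) gives $|\partial_te_t|\le C/t$. Interpolation between the points $1/n$ completes the proof. □

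The next lemma is a version of the reverse Hölder inequality for exponentials of BMO martingales (Kazamaki, 1994). We give a direct proof to track the exponent. For $s\le t$, Duhamel's formula gives
$$U_{s,t}:=2(u_t-P_{t-s}u_s)=\int_s^tP_{t-r}g_r\,\frac{dr}r.\tag{A3}$$

LEMMA A2. *Under the hypothesis of Lemma A1, let $0<s<T\le t_0$ and $p=1+e^{-4B}$. If $U_{s,t}\le B$ for all $t\in[s,T]$, then $\int m_s^p\le2\int m_T^p$. If this bound on $U$ holds whenever $\log(T/s)\le1/\eta$, then every Borel set of positive prior probability has Hausdorff dimension at least $d-2\eta e^{4B}$.*

*Proof.* Let $F(U)=2-e^{-4U}\in[1,2]$ and $Y_t=m_t^pF(U_{s,t})$. Since $F''=-4F'$ and $p\le2$,
$$\begin{aligned}m_t^{-p}(\partial_t-\tfrac12\Delta)Y_t&=\{F'-\tfrac12p(p-1)F\}|\nabla u|^2+2F'|\nabla U|^2-pF'\,\nabla u\cdot\nabla U\\&\ge\{\tfrac12F'-2(p-1)\}|\nabla u|^2\ge0.\end{aligned}$$
As $Y$ is bounded, the maximum principle gives $Y_T\ge P_{T-s}Y_s$. Integration proves the first assertion.

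Under the second hypothesis, iteration gives $\int m_s^p=O(s^{-\eta})$. On a dyadic cube $Q$ of side $r$ we have $m_{r^2}\ge c\Pi(Q)r^{-d}$. Hence $\sum_Q\Pi(Q)^p=O(r^{d(p-1)-2\eta})$, and the cubes with $\Pi(Q)>r^\alpha$ have total probability $O(r^{(d-\alpha)(p-1)-2\eta})$. This is summable over dyadic $r$ if $\alpha<d-2\eta/(p-1)$. The Borel–Cantelli lemma and the mass distribution principle give the result. □

*Cascades.* Both constructions use the following scheme. Fix an integer $b\ge16$ and put $r_k=b^{-k}$. The cubes of generation $k$ are the closed cubes of side $r_k$ in the regular subdivision of $Q_0=[0,1]^d$. Choose a smooth $\pi_0>0$ that equals 1 on $Q_0$ and has arbitrarily small integral outside $Q_0$, with the first two derivatives of $\log\pi_0$ bounded.

Let $f_k\ge-\frac12$ be integrable functions with integral zero, supported in the interior of $Q_0$. For families $\mathcal A_k$ of cubes of generation $k$, define
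$$\pi_{k+1}=\pi_k+G_k,\quad G_k=\sum_{Q\in\mathcal A_k}c_Qf_Q,\quad c_Q=\inf_Q\pi_k,\tag{A4}$$
where $f_Q$ is $f_k$ moved to $Q$ by translating and dilating its argument.

Then $\pi_{k+1}\ge\pi_k/2$, and the mass $\mu_Q=\int_Q\pi_k$ of a cube of generation $k$ is unchanged by later steps. Hence $\pi_k$ converges weakly to a finite measure $\Pi$. On $Q_0$, this is the law of the common point of random cubes $Q_0\supset Q_1\supset\cdots$ with $\mathrm{pr}(Q_k=Q)=\mu_Q$. Normalising $\Pi$ does not change $e_t$, and dilating it by a factor $\rho$ replaces $\sup e_t$ by $\sup e_{t/\rho^2}$.

We obtain an averaging prior by *pruning*. Suppose that families $\mathcal C_k$ of cubes of generation $k$, for $k$ in some index set, satisfy $\mathrm{pr}(Q_k\in\mathcal C_k\text{ for all these }k)\ge1-\eta$. Suppose also that the compact set $S=\bigcap_k\bigcup\mathcal C_k$ is Lebesgue-null. Delete from each $\mathcal A_k$ the cubes that miss $S$.

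If a cube meets $S$, so do its ancestors, and its mass is unchanged. The new limit therefore has $\Pi(S)\ge1-\eta$. Near any point outside $S$ only finitely many $G_k$ are now nonzero, so $\Pi$ has a positive density off $S$. After normalisation it is an averaging prior, with weight close to 1 if $\eta$ is small. The risk bounds below hold for arbitrary subfamilies of the $\mathcal A_k$, and so survive pruning.

*Proof of Proposition* 1. If $\theta\notin S$, a small ball about $\theta$ has positive prior probability. With probability tending to one, the likelihood throughout this ball exceeds its maximum on $S$ by a factor exponential in $n$. Hence $W_0\to0$.

Next write $X_t=\theta+B_t$, with $B$ a Brownian motion and $\theta\sim\Pi$ independent of $B$. The posterior given $(X_s:s\ge t)$ depends only on $X_t$. Martingale convergence gives $\Pi(S\mid X_t)\to1_S(\theta)$ as $t\downarrow0$, and Fubini's theorem gives the almost-everywhere assertion.

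Finally, let $\theta_0\in S$ be nearest to some point outside $S$. Move a distance $\rho n^{-1/2}$ towards that point to obtain $\theta_n$, so that $\mathrm{dist}(\theta_n,S)=\rho n^{-1/2}$. By (A2), the posterior covariance has trace $t(d+t\Delta u_t)\le Ct$. Markov's inequality gives $E_{\theta_n}W_0\le C/\rho^2<1$ for large $\rho$. By contiguity, $W_0$ cannot tend to 1 under $\theta_0$. □

*Proof of Theorem* 1(i). Suppose that $\limsup\mathcal E_n<\eta=e^{-100d}$. By Lemma A1 we may assume that $e_t\le\eta$ for $t\le t_0$. Let $s\le t\le t_0$ with $\log(t/s)\le1/\eta$. Then (A1) gives $v_s\ge v_t-\frac12$. If $t\ge2s$,
$$P_{t-s}u_s=P_{t-2s}v_s\ge P_{2t-2s}u_t-\tfrac12\ge u_t-d-\tfrac12,$$
where the last step is Jensen's inequality for $u_t+|x|^2/(2t)$. If $t\le2s$, (A2) and (A3) give $U_{s,t}\le16(d+1)\log2$. In both cases $U_{s,t}\le24d$. By Lemma A2, every set of positive probability has dimension at least $d-2e^{-4d}>d-1$. □

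*Proof of Theorem* 1(ii). In this proof $d$ is large, $C$ denotes absolute constants, and $\Lambda$ denotes quantities bounded by $\exp(d^C)$. Put
$$a=e^{-d/500},\quad\gamma=a^{10},\quad\nu=d^2,\quad K=\lceil e^{1/a}\rceil,\quad b=\lceil e^{1/a^2}\rceil,$$
so that $\Lambda K^{-1/4}\le a$. The basic profile is
$$h=a^5\int_0^1\gamma s^{\gamma-1}\phi_s\,ds+a\int_0^\nu s\phi_s\,ds-\beta_0\phi_\nu,\qquad\beta_0=a^5+a\nu^2/2.$$
It has integral zero. Its first term resembles a point mass over very many scales, and its second term offsets the risk that this creates.

LEMMA A3. *For every $A\subset\mathbb Z^d$ and $t>0$, the function $M=1+\sum_{z\in A}P_th(\cdot-z)$ satisfies*
$$M\ge\tfrac34,\qquad t\left(\frac{2\Delta M}M-\frac{|\nabla M|^2}{M^2}\right)\le d^Ca,\qquad t\Delta M\le3dM.\tag{A5}$$

*Proof.* Summing one coordinate at a time shows that, for $v\ge\nu$,
$$\sum_{z\in\mathbb Z^d}\phi_v(x-z)\le C,\qquad\sum_{z\in\mathbb Z^d}v|\Delta\phi_v(x-z)|\le Cd.$$
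This proves the first inequality, and also the other two when $t\ge\nu$.

Let $t<\nu$ and fix $x$. Write $r=|x-z|$, and call $z$ *near* if $\max(r^2,t)<\tau:=2d^2a$. At most one lattice point is near. For any other $z$, and for $0<s<1$, $v=t+s$ and $v'\in[v+a,v+2a]$, we have at $x-z$
$$\Delta\phi_v\le r^2v^{-2}\phi_v\le er^2a^{-2}\phi_{v'}.$$
Indeed, if $v\ge da$ then $(v'/v)^{d/2}\le e$. If $v<da$, then $r^2\ge\tau\ge(d+4)v'$, so $v^{-2}\phi_v$ increases up to $v'$.

Averaging over $v'$, and integrating the second term of $h$ by parts, we obtain
$$\Delta P_th\le(ea^2r^2-2a)\int_0^\nu\phi_{t+s}\,ds+2a\nu\phi_{t+\nu}+\beta_0|\Delta\phi_{t+\nu}|.$$
The first term is negative unless $r^2>1/(2a)$, and in that case $r^2\phi_{t+s}\le\phi_{4\nu}$. Thus the points that are not near contribute at most $d^Ca$ to $\Delta M$. This proves (A5) if no point of $A$ is near.

Otherwise take the near point to be 0, and write $M=M_1+M_2+B$, where
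$$M_1=a^5\int_0^\infty\gamma s^{\gamma-1}\phi_{t+s}\,ds,\qquad M_2=a\int_0^\infty s\phi_{t+s}\,ds.$$
The added tails and $\beta_0\phi_{t+\nu}$, with their gradients and Laplacians, are bounded by $a$. Hence $B\ge0$ and $\Delta B\le d^Ca$. At distance at least $\frac12$ we have $\phi_v+|\nabla\phi_v|\le d^{Cd}\phi_{4\nu}$ for $v\le2\nu$, so $B+|\nabla B|\le d^{Cd}$. On the other hand, integration over $[\tau,2\tau]$ gives $M_2\ge e^{d^2/2000}$. Therefore $B+|\nabla B|\le M/d^2$.

Homogeneity and the heat equation give
$$t\Delta M_i=-x'\nabla M_i-\alpha_iM_i,\qquad\alpha_1=d-2\gamma,\quad\alpha_2=d-4.$$
Put $\xi=|x|^2/t$, $y=-x'\nabla M/M$ and $\ell=t\Delta(M_1+M_2)/M$. We claim that
$$\ell\le y-(d-5),\qquad\ell\le\xi,\qquad\ell\le11d/\xi\ \text{ if }\xi\ge7d/4.\tag{A6}$$
The first bound follows from the preceding identity, and the second from $t\Delta\phi_{t+s}\le\xi\phi_{t+s}$.

For the third, $\Delta M_2\le0$, so it suffices to treat $M_1$. Rescale to $t=1$ and drop the factor $a^5\gamma$. Let $y_1=-x'\nabla M_1/M_1\le\xi$. Split the integral at $s=\frac14$ and integrate the upper part by parts, using $1/s\le5/(1+s)$. This gives
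$$\Delta M_1\le\xi\phi_{5/4}/\gamma+10y_1M_1/\xi.$$
Integration over $[\frac12,\frac34]$ gives $M_1\ge\phi_{3/2}/4$. Since $7/60-\frac12\log(6/5)>1/40$ and $\gamma=e^{-d/50}$,
$$\frac{\xi\phi_{5/4}}{\gamma M_1}\le\frac{4\xi}\gamma(6/5)^{d/2}e^{-\xi/15}\le\frac1\xi.$$
Thus $y_1-\alpha_1=\Delta M_1/M_1\le(10y_1+1)/\xi$. This implies first that $y_1\le d+11$, and then the third bound in (A6).

It remains to check that $2\ell\le t|\nabla M|^2/M^2$. We may assume that $\ell>0$, so that $y>d-5$, and the right-hand side is at least $y^2/\xi$. If $\xi\le2(d-5)$, then $y^2/\xi\ge2\{y-(d-5)\}\ge2\ell$. Otherwise $y^2/\xi\ge22d/\xi\ge2\ell$. Also $\ell\le2d$ by (A6). Together with $\Delta B\le d^Ca$, these inequalities prove (A5). □

*The cascade.* Take a smooth cut-off $\chi$ that equals 1 for $|x|\le e^d$ and vanishes for $|x|\ge2e^d$. Let $\tilde h=\chi(h-h_0)$, with the constant $h_0$ chosen so that $\int\tilde h=0$. Gaussian tail bounds give $\sum_{z\in\mathbb Z^d}|\tilde h-h|(x-z)\le K^{-1}$.

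Let $N=\lceil e^{2d}\rceil$ and $f(x)=\sum_z\tilde h(Nx-z)$. Here $z$ runs over the integer points of $[0,N]^d$ at distance greater than $3e^d$ from the boundary; there are at least $N^d/2$ of them. Call the points $z/N$ *poles*, and let $\rho(x)$ be the distance to the nearest pole. Then $f\ge-\frac12$ and, on $Q_0$ and for $\delta\le\frac12$,
$$|\nabla f|\le\Lambda(1+f)/\rho,\qquad\int_{\rho<\delta}(1+f)\ge a^5\delta^{2\gamma}/8.\tag{A7}$$
To see this, work in lattice units. Within distance $\frac12$ of a pole, the first bound follows from the decomposition in Lemma A3 at $t=0$, where $M_1$ and $M_2$ are powers of the distance. Elsewhere $|\nabla f|\le\Lambda$. For the second bound, Markov's inequality shows that the first term of $h$ gives the ball of radius $\delta$ mass at least $\frac12a^5\{\delta^2/(2d)\}^\gamma\ge a^5\delta^{2\gamma}/4$.

Choose $t_1\le1$ with $t_1^{1/2}\sup|\nabla\log\pi_0|\le K^{-2}$, and $k_0$ with $r_{k_0}^2\le t_1/2$. Call a cube of generation $k\ge k_0$ *free* if its distance from all poles inserted in earlier generations is at least $Kr_k$. Apply (A4) with $f_k=f$ and with $\mathcal A_k$ the family of free cubes, empty for $k<k_0$. The meaning of 'free' is kept unchanged when we prune.

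At any point $x$ within $Kr_k/2$ of a free cube of generation $k$,
$$|\nabla\log\pi_k(x)|\le\Lambda/(Kr_k).\tag{A8}$$
To prove this, let $j_1<\cdots<j_l<k$ be the generations in which $x$ is interior to a perturbed cube. The distance from $x$ to the poles of generation $j_i$ is at least $\frac12Kr_kb^{l-i}$, by freeness in generation $j_{i+1}$, or in generation $k$ when $i=l$. Also $\pi_{j_i+1}(x)\le2^{l-i}\pi_k(x)$. Hence (A7) gives $|\nabla G_{j_i}(x)|\le\Lambda(2/b)^{l-i}\pi_k(x)/(Kr_k)$, and we sum over $i$. Outside $Q_0$, (A8) follows from the choice of $k_0$.

*The risk.* Fix $x$ and $t\le t_1$. Define $k$ by $r_{k+1}<(t/K)^{1/2}\le r_k$, and let $\mathcal B$ be the ball about $x$ of radius $K^{1/4}t^{1/2}$. Let $j\le k$ be the last generation, up to $k$, in which a perturbed cube meets $\mathcal B$. Put
$$\pi^*(y)=\pi_j(x)\Big\{1+\sum_zh(Ny/r_j-z)\Big\},$$
where $r_jz/N$ runs over the poles inserted in generation $j$. If there is no such $j$, put $\pi^*=\pi_0(x)$.

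By (A8), $\log\pi_j$ varies by at most $\Lambda K^{-1/4}$ over $\mathcal B$ and the cubes of generation $j$ that meet it. Consequently $|\pi_{k+1}-\pi^*|\le\Lambda K^{-1/4}\pi^*$ on $\mathcal B$; if there is no $j$, this follows from the choice of $t_1$. By scaling, $m_t^*=P_t\pi^*$ satisfies the last two inequalities in (A5). In particular, $m_{2t}^*$ and $m_{4t}^*$ are at most $8^dm_t^*$.

For each of the kernels $\Gamma=\phi_t,\ t^{1/2}\partial_i\phi_t,\ t\Delta\phi_t,\ \phi_{2t}$, we have
$$|\Gamma*(\Pi-\pi^*)(x)|\le\Lambda K^{-1/4}m_{4t}^*(x)+K^{-1}m_{4t}(x).\tag{A9}$$
Indeed, $\Pi$ arises from $\pi_{k+1}$ by redistributing mass within cells of side $r_{k+1}$. On each such cell inside $\mathcal B$, the oscillation of $\Gamma(x-\cdot)$ is at most $\Lambda K^{-1/2}\inf\phi_{4t}(x-\cdot)$, and $|\Gamma|\le\Lambda\phi_{4t}$. There we replace $\Pi$ by $\pi_{k+1}$ and then by $\pi^*$. On the remaining cells $|\Gamma|\le K^{-1}\phi_{4t}$.

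Suppose that $m_{4t}(x)\le K^{1/2}m_{2t}(x)$. This holds for $t\in(t_1/2,t_1]$, because both $m_{4t}(x)$ and $m_{2t}(x)$ are then within a factor $\Lambda$ of $\pi_0(x)$. Taking $\Gamma=\phi_{2t}$ in (A9) gives $m_{2t}(x)\le\Lambda m_t^*(x)$. The right-hand side of (A9) is therefore at most $\Lambda K^{-1/4}m_t^*(x)$. Taking $\Gamma=\phi_t$ now gives $m_t(x)\ge m_t^*(x)/2$, whence $m_{2t}(x)\le K^{1/2}m_t(x)$. This is the supposition for $t/2$, so by induction it holds for all $t\le t_1$.

It follows that the middle expression in (A5) changes by at most $\Lambda K^{-1/4}\le a$ when $m_t^*$ is replaced by $m_t$. By (A1), $e_t\le d^Ca\le e^{-d/600}$ for all $t\le t_1$. Dilation by $t_1^{-1/2}$ gives this bound at every sample size.

*The dimension.* Consider the unpruned cascade, and let $L=\lfloor1/(\gamma\log b)\rfloor\ge a^{-8}/2$. Suppose that $Q=Q_k$ is free. Its subcubes of generation $k+L$ within $r_{k+L}$ of a pole of $f_Q$ are not free, and neither are their ancestors after generation $k$. By (A7), these subcubes have total mass at least $c_Q|Q|a^5e^{-2}/8$. By (A8), $\mu_Q\le2c_Q|Q|$.

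Thus, given the past, a free cube is followed by $L$ cubes that are not free with probability at least $a^5/120$. By the strong law for bounded martingale differences, the upper limiting frequency of free cubes in $(Q_k)$ is almost surely at most $120/(a^5L)<a^2$.

For $k\ge k_1$, let $\mathcal C_k$ consist of the cubes of generation $k$ with at most $a^2k$ free ancestors, counting the cube itself. Then $\mathrm{pr}(Q_k\in\mathcal C_k\text{ for all }k\ge k_1)\to1$ as $k_1\to\infty$.

The poles inserted before generation $k$ are $r_{k-1}/N$-separated. Hence, beyond generation $k_0$, a cube has at most $\Lambda(2K+3)^d\le K^{2d}$ children that are not free. It follows that $\mathcal C_k$ has $O(2^kb^{da^2k}K^{2dk})$ members. The set $S$ therefore has upper box dimension at most
$$da^2+\frac{\log2+2d\log K}{\log b}\le3da\le e^{-d/600},$$
and pruning gives the required prior.

Since this dimension is less than 1, joining each point of a minimal $2^{-i}$-net of $S$ to a nearest point of the preceding net produces a tree of finite total length. Its closure is a connected compact set of finite length containing $S$, and hence a Lipschitz image of $[0,1]$; see Garnett et al. (2010, § 1). This completes the proof of Theorem 1. □

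*Proof of Theorems* 2(i) *and* 3(i). Let $\zeta$ be the probability density proportional to $\exp\{-(1+|x|^2)^{1/2}\}$, and put $\zeta_t(x)=t^{-d/2}\zeta(x/t^{1/2})$. The main step is the following estimate.

LEMMA A4. *Under the hypothesis of Lemma A1, let $0<\varepsilon\le1$ and $T_1\le T\le t_0$, and suppose that $e_s\le\varepsilon$ for all $s<T_1$. Then*
$$\zeta_T*g_t\le C\{\varepsilon+(t/T)^{1/2}\}\quad(t<T_1),\qquad\zeta_T*g_t\le C\psi(\varepsilon)\quad(t<\varepsilon^7T_1).$$

*Proof.* Fix $x_0$, and write $\omega=\zeta_T(\cdot-x_0)$, $\langle F\rangle=\int\omega F$ and $\|F\|^2=\langle|F|^2\rangle$. We have $\omega(x)\le e^{|x-y|/\surd T}\omega(y)$ and $|\nabla^j\omega|\le CT^{-j/2}\omega$ for $j=1,2$.

Put $q_s=\varepsilon-2s\Delta v_s$. From (A1), (A2) and integration by parts,
$$0\le P_sg_s\le q_s\le C,\qquad\langle q_s\rangle\le\varepsilon+C(s/T)^{1/2}.\tag{A10}$$
Since $P_s\omega\ge c\omega$, the first assertion follows. For the second we may assume that $\varepsilon$ is small, as $g_t\le C$.

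Let $\bar q_t=\zeta_t*q_t$, $D=\max(d,3)$ and $T_2=\varepsilon^5T_1$. We claim that, for $t\le T_2$ and $\lambda>0$,
$$\langle1_{\{\bar q_t>\lambda\}}\rangle\le C(\varepsilon/\lambda)^{D/(D-2)}.\tag{A11}$$
Let $A=\{\bar q_t>\lambda\}$ and $\alpha=\langle1_A\rangle$. For $t\le s\le\tau\le\varepsilon^2T_1$, define
$$R_s=2s^{2/5}\tau^{1/10},\quad Z_s(x)=t^{-d/2}\int_A\zeta\{(x-y)/R_s\}\,dy,\quad\chi_s=\frac{Z_s}{1+Z_s}.$$
Then $2t^{1/2}\le R_s\le T^{1/2}/2$, the function $\chi_s$ increases with $s$, and
$$|\Delta(\omega\chi_s)|\le CR_s^{-2}\omega\chi_s,\qquad\langle\chi_s\rangle\le C(R_s/t^{1/2})^D\alpha.$$
Replacing $R_t$ by $2t^{1/2}$ decreases $Z_t$ to a function bounded by $2^d$. Together with $\zeta(z/2)e^{-|z|/2}\ge\zeta(z)/e$, this gives
$$\langle\chi_tq_t\rangle\ge c\langle1_A\bar q_t\rangle\ge c\lambda\alpha.$$

By (A1), the nonnegative function $y_s=q_s/s$ satisfies
$$\partial_sy_s=\Delta y_s-s^{-1}\Delta P_sg_s-\varepsilon s^{-2}.$$
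Put $J(s)=\langle\chi_sy_s\rangle$. Move both Laplacians on to $\omega\chi_s$ and use $0\le P_sg_s/s\le y_s$. We obtain
$$J'(s)\ge-CR_s^{-2}J(s)-\varepsilon s^{-2}\langle\chi_s\rangle.$$
Now $\int_0^\tau R_s^{-2}ds=5/4$ and $\int_0^\tau s^{-2}R_s^Dds\le C\tau^{D/2-1}$, while $J(\tau)\le C\varepsilon/\tau$ by (A10). Gronwall's inequality gives
$$\lambda\alpha\le C_1\varepsilon\{t/\tau+\alpha(\tau/t)^{(D-2)/2}\}.$$
Inequality (A11) is trivial unless $2C_1\varepsilon\le\lambda\le C$. In that range choose $(\tau/t)^{(D-2)/2}=\lambda/(2C_1\varepsilon)$. This is allowed, since then $t\le\tau\le C\varepsilon^{-2}t\le\varepsilon^2T_1$, and it proves (A11).

Integrating (A11) against $2\lambda\,d\lambda$ up to the bound on $\bar q_t$, we find that
$$\|\bar q_t\|^2\le\varepsilon^2+C\int_\varepsilon^C\lambda(\varepsilon/\lambda)^{D/(D-2)}d\lambda\le C\psi(\varepsilon)\quad(t\le T_2).\tag{A12}$$

It remains to pass from $\bar q$ to $g$. Apply Jensen's inequality to $\nabla u_r=P_{r/2}(m_{r/2}\nabla u_{r/2})/m_r$. With (A2), (A10) and $\zeta_s\le CP_s\zeta_s$, this gives
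$$g_r\le C\zeta_{r/2}*g_{r/2}\le C\bar q_{r/2}.$$
Next, $\tilde v_s=P_sv_s$ satisfies $\partial_s\tilde v_s=P_s\{\frac12\Delta v_s+e_s/(2s)\}$. By (A10),
$$|\partial_s\nabla\tilde v_s|\le Cs^{-3/2}(\bar q_s+\varepsilon).$$
Finally, (A3) gives $u_t=\tilde v_{t/3}+\frac12U_{t/3,t}$. Convolution with $|\nabla\phi_s|$ has norm at most $Cs^{-1/2}$ on $L^2(\omega)$ for $s\le T$. Therefore
$$\|\nabla u_t\|\le CT_2^{-1/2}+C\int_{t/3}^{T_2}\frac{\|\bar q_s\|+\varepsilon}{s^{3/2}}\,ds+C\int_{t/3}^t\frac{\|\bar q_{r/2}\|}{(t-r)^{1/2}}\frac{dr}r.$$
By (A12), $\langle g_t\rangle\le C\{t/T_2+\psi(\varepsilon)\}$, which is at most $C\psi(\varepsilon)$ for $t\le\varepsilon^2T_2$. □

We now bound $U_{s,T}=\int_s^TP_{T-t}g_t\,dt/t$. The range $t>T/2$ contributes at most $C$, and on the remaining range $\phi_{T-t}\le C\zeta_T$. Split that range into the intervals $I_i$ on which $2^{-i-1}<\varepsilon(t)\le2^{-i}$. On $I_i$, apply Lemma A4 with $\varepsilon=2^{-i}$ and $T_1=\sup I_i$.

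Use the first bound of the lemma for $t\ge2^{-7i}T_1$. These parts contribute in total at most $C\sum_ii2^{-i}+C\int_0^T(t/T)^{1/2}dt/t\le C$. Using the second bound elsewhere, we obtain
$$U_{s,T}\le C+C\int_s^T\psi\{\varepsilon(t)\}\frac{dt}t\qquad(0<s<T\le t_0).\tag{A13}$$

In Theorem 2(i), decrease $t_0$ so that $\varepsilon(t)\le2\varepsilon$. Then Lemma A2 applies with $\eta=\psi(2\varepsilon)$ and with $B$ depending only on $d$, which proves the assertion.

In Theorem 3(i), the right-hand side of (A13) is bounded uniformly in $s$ and $T$. By Lemma A2, $m_s$ stays bounded in some $L^p$ with $p>1$ as $s\downarrow0$. Its weak limit $\Pi$ therefore has a density. □

*Proof of Theorems* 2(ii) *and* 3(ii). For Theorem 2 take $\varepsilon_n=\varepsilon$. For small $a$, we need a smooth function $f$ of integral zero, supported in the interior of $Q_0$, such that
$$-Ca\le f\le1,\quad\int|f|\le Ca,\quad\Delta f\le Ca,\quad\int f^2\ge c\psi(a).\tag{A14}$$
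We also require that, for every regular subdivision of $Q_0$ into cubes $Q$ of side $s$,
$$\sum_Q\int_Q(f-\min_Qf)\le Cas,\qquad\sum_Q|Q|(\max_Qf-\min_Qf)\le Cs.\tag{A15}$$

For $d\le3$, take $a$ times a fixed nonzero smooth function with this support and integral. For $d\ge4$, place the origin at the centre of $Q_0$ and take
$$f(x)=a\chi(x)\{(|x|^2+\rho^2)^{1-d/2}-\kappa\},\qquad\rho^{d-2}=a.$$
Here $\chi$ is a smooth cut-off equal to 1 on $|x|\le\frac14$ and supported in $|x|<\frac12$, and $\kappa\in(0,C]$ makes the integral zero.

The expression in braces is superharmonic, and $\int f^2\ge ca^2\int_\rho^cr^{3-d}dr$. This gives (A14). For (A15), use $|f|\le\min(1,Ca|x|^{2-d})$ and $f\ge-Ca$ on the boundedly many cubes within distance $s$ of the origin. On the others use the integrable bound $|\nabla f|\le Ca|x|^{1-d}$.

Let $f_k$ be this function with $a=a_k=c_*\varepsilon_{N_k}$, where $N_k=b^{2\max(k-k_0,0)}$. We shall choose $b$ large and then $c_*$ small, both depending only on $d$, and finally $k_0$ large. The constants $c$ and $C$ do not depend on these choices. Our assumptions give
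$$a_k\le a_j\le b^{(k-j)/2}a_k\quad(j\le k).\tag{A16}$$

*The risk.* For any families $\mathcal A_j$, we have $\Delta G_j\le Ca_jb^{2j}\pi_j$ and $\pi_j\le2^{k-j}\pi_k$ for $j\le k$. Since $\Delta\pi_0/\pi_0$ is bounded, (A16) shows that, if $k_0$ is large enough,
$$\Delta\pi_k\le Ca_kb^{2k}\pi_k\quad(k\ge k_0).$$
Given $t\le r_{k_0}^2$, let $k$ be the least integer with $r_k^2\le t$, and put $M_s=P_s\pi_k$. Then $t\Delta M_s\le Cb^2a_kM_s$ for all $s$. By the heat equation, $M_{2t}\le2M_t$ if $c_*$ is small.

For $j\ge k$, on each cube $Q'$ of generation $j$ the function $G_j$ has integral zero and absolute integral at most $Ca_j\mu_{Q'}$. Let $Q$ be the ancestor of $Q'$ in generation $k$, and let $\Gamma=\phi_t$ or $t\Delta\phi_t$. The oscillation of $\Gamma(x-\cdot)$ on $Q'$ is at most $Cb^{k-j}\inf_Q\phi_{2t}(x-\cdot)$. Summing over $Q'$ gives
$$|\Gamma*G_j|\le Ca_jb^{k-j}M_{2t}.$$
Summing over $j$, we obtain $m_t\ge M_t/2$ and $t\Delta m_t\le Cb^2a_km_t$. By (A1), $e_t\le Cb^2a_k\le\varepsilon_{N_k}$ if $c_*$ is small.

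Now dilate the prior by $b^{k_0}$. Sample size $n$ corresponds to $t=r_{k_0}^2/n$, for which $N_k\ge n$. Hence $\mathcal E_n\le\varepsilon_n$.

*The submodel.* Perturb every cube, and define, with sums over generation $k$,
$$H_k=\int_{Q_0}\pi_k^{1/2},\quad V_k=\sum_Q\int_Q(\pi_k^{1/2}-c_Q^{1/2}),\quad O_k=\sum_Q|Q|(\max_Q\pi_k^{1/2}-c_Q^{1/2}).$$
If $Q^j$ is the ancestor of $Q$ in generation $j$, then $c_Q\ge2^{j-k}c_{Q^j}$. Thus, on $Q$,
$$\pi_k^{1/2}-c_Q^{1/2}\le\frac{\pi_k-c_Q}{2c_Q^{1/2}}\le\sum_{j<k}2^{(k-j)/2}c_{Q^j}^{1/2}(f_{Q^j}-\min_Qf_{Q^j}).$$
Apply (A15) with $s=b^{j-k}$, together with (A16) and $H_j\le2^{(k-j)/2}H_k$. This yields
$$V_k\le Cb^{-1/2}a_kH_k,\qquad O_k\le Cb^{-1}H_k.$$

For $|z|\le1$ we have $(1+z)^{1/2}\le1+z/2-z^2/16$. Since $\int_QG_k=0$,
$$H_{k+1}\le H_k+\frac12\sum_Q\int_QG_k(\pi_k^{-1/2}-c_Q^{-1/2})-\frac1{16}\int G_k^2\pi_k^{-3/2}.$$
The middle term is at most $Ca_kV_k$, because $f_k\ge-Ca_k$. In the last term, retain only the cubes with $\max_Q\pi_k\le4c_Q$. For these, $\sum|Q|c_Q^{1/2}\ge H_k-2O_k$. Hence, for large $b$,
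$$H_{k+1}\le\{1+Cb^{-1/2}a_k^2-c\psi(a_k)\}H_k\le\{1-\tfrac12c\psi(a_k)\}H_k.$$
Divergence of $\sum\psi(\varepsilon_n)/n$ implies that of $\sum\psi(a_k)$, by condensation. Therefore $H_k\to0$.

Let $\mathcal C_k$ consist of the cubes with $\mu_Q\ge|Q|/H_k$. Their total volume is at most $H_k$, and
$$\mathrm{pr}(Q_k\notin\mathcal C_k)\le H_k^{-1/2}\sum_Q(\mu_Q|Q|)^{1/2}\le H_k^{-1/2}(H_k+O_k)\le2H_k^{1/2}.$$
Pruning along an infinite set of indices for which $\sum2H_k^{1/2}$ is small proves Theorem 3(ii).

If $\varepsilon_n=\varepsilon$, then $H_k\le\exp\{-c\psi(c_*\varepsilon)k\}$, so we may prune along all sufficiently large $k$. The set $S$ is then covered by at most $H_kb^{dk}$ cubes of side $b^{-k}$. Its upper box dimension is at most $d-c\psi(c_*\varepsilon)/\log b\le d-c_d\psi(\varepsilon)$. This completes the proofs of Theorems 2 and 3. □

## REFERENCES

BHAGWAT, P., STRAWDERMAN, W. E. & GEORGE, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

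BORTZ, S., EGERT, M. & SAARI, O. (2021). Carleson conditions for weights: the quantitative small constant case. arXiv:2107.14217.

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

CARLESON, L. (1967). On mappings, conformal at the boundary. *J. Anal. Math.* **19**, 1–13.

FEFFERMAN, R. A., KENIG, C. E. & PIPHER, J. (1991). The theory of weights and the Dirichlet problem for elliptic equations. *Ann. Math.* **134**, 65–124.

FOURDRINIER, D., STRAWDERMAN, W. E. & WELLS, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26**, 660–71.

GARNETT, J., KILLIP, R. & SCHUL, R. (2010). A doubling measure on $\mathbb R^d$ can charge a rectifiable curve. *Proc. Am. Math. Soc.* **138**, 1673–9.

GEORGE, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14**, 188–205.

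GEORGE, E. I., LIANG, F. & XU, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* **34**, 78–91.

KAHANE, J.-P. (1969). Trois notes sur les ensembles parfaits linéaires. *Enseign. Math.* **15**, 185–92.

KAZAMAKI, N. (1994). *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579. Berlin: Springer.

LEEB, H. & PÖTSCHER, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Economet.* **142**, 201–11.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–51.

VAN DER PAS, S. & GRÜNWALD, P. (2018). Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statist. Sinica* **28**, 229–53.

VAN ERVEN, T., GRÜNWALD, P. & DE ROOIJ, S. (2012). Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC–BIC dilemma (with Discussion). *J. R. Statist. Soc.* B **74**, 361–417.

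YANG, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model indentification and regression estimation. *Biometrika* **92**, 937–50.
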